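\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Short Robustness Proof for Recursive Algorithms \\ for Separable Nonnegative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Gillis and Vavasis on the robustness to noise of the successive projection algorithm, for any strongly convex selection function with Lipschitz gradient. The main step is to write each data point as an average of midpoints of vertices and to apply Jensen's inequality. The proof is self-contained, and needs neither an optimization over a truncated simplex nor a perturbation theorem for singular values. It also yields more than the original statement: the constant 80 in the error bound becomes 36, and the admissible noise grows by a factor equal to the conditioning of the vertices.
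\end{abstract}

\section{Introduction}

Each pixel of a hyperspectral image records a spectrum, which is commonly modeled as a mixture of the spectra of a few materials. These are called endmembers, and the weights of the mixture are called abundances. With $m$ wavelengths, $n$ pixels and $r$ endmembers, the observed matrix is
\[
M' = WH + N \in \mathbb{R}^{m \times n},
\]
where the columns of $W$ are the endmembers, those of $H \geq 0$ are the abundances, and $N$ is the noise. The matrix $WH$ is separable if every endmember occurs unmixed in some pixel. Separable nonnegative matrix factorization (NMF) asks to find, given $M'$, $r$ columns that are close to the endmembers.

The successive projection algorithm (SPA) \cite{MC01} does this greedily: it picks the longest column, projects it out, and repeats. Gillis and Vavasis \cite[Theorem 3]{GV} proved that SPA is robust to noise, even if the length is replaced with a general strongly convex function $f$. Our goal is a simple proof of their theorem, in the same generality and with no loss in the constants.

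\subsection{Previous Work} \label{pwork}

We know of the following analyses of SPA and its close relatives.
\begin{itemize}
\item Gillis and Vavasis \cite{GV} analyze one step by maximizing $f$ over a simplex with its corners cut off, which leads to five types of vertices. They control the projections with the Cauchy interlacing theorem and Weyl's inequality.

\item Gillis \cite{G14} treats a variant with nonnegative projections, also for general $f$. He bounds residuals from below by expanding them on the extracted columns, as we will do. His analysis still relies on the five-case lemma of \cite{GV} and on Weyl's inequality.

\item Arora et al.\ \cite{A13} analyze a variant with a clean-up phase using a volume argument, and state their guarantee in terms of the abundances. Only the Euclidean norm is covered.

\item Jin et al.\ \cite{J24} give a geometric analysis for the Euclidean norm, based on a simplicial neighborhood of each vertex. Their bounds are stated with $\sigma_{r-1}(W)$ in place of $\sigma_r(W)$; see \cite[Section 3.1]{BG} for a counterexample to this replacement.

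\item Barbarino and Gillis \cite{BG}, again for the Euclidean norm, improve the bounds for the first step and for $r=2$, and show that the order of the error bound of \cite{GV} is tight for $r \geq 3$. The proof of their Theorem 3 is the closest to ours. It uses the midpoints of the vertices to show that one abundance of the selected column is at least $1/2$. A second argument, which intersects the edges with a sphere, then gives the error bound.
\end{itemize}

\subsection{Contribution and Outline of the Paper}

From \cite{GV}, we keep the induction on the steps of the algorithm, the distinction between the endmembers already found and the others, and the Lipschitz estimate for the effect of the noise on $f$. The simplification comes from two changes.
\begin{itemize}
\item We apply Jensen's inequality to the identity
\begin{equation} \label{mid}
\sum_j \lambda_j y_j = \sum_{i,j} \lambda_i \lambda_j \, \frac{y_i+y_j}{2}, \qquad \text{where } \sum_j \lambda_j = 1.
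\end{equation}
Since the weights are explicit, one inequality shows both that the selected column belongs to a new endmember and how close to it that column is. (The identity is the familiar device of averaging two independent samples, as in Maurey's empirical method \cite{P81}.)

\item Our only induction hypothesis is that the abundance vectors of the extracted columns are close to distinct unit vectors. The triangle inequality then controls the projections. As this error is never converted into a distance between spectra during the induction, the noise condition also gains one factor of the conditioning of $W$.
\end{itemize}
We do not recover the sharper error bounds of \cite{BG} for the first step and for $r=2$.

Section~\ref{secass} lists the assumptions, Sections~\ref{single} and~\ref{bound} contain the whole proof, and Section~\ref{compa} compares it with the original one.

\medskip
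\noindent \textbf{Notation.} We write $x_j$ for the $j$th column of a matrix $X$, $x_j(p)$ for its $p$th entry, $e_j$ for the $j$th unit vector, and $\|\cdot\|$ for the Euclidean norm. We let $K(X) = \max_j \|x_j\|$, so that $\|Xv\| \leq K(X) \|v\|_1$. Throughout, $K = K(W)$ and
\[
\sigma = \sigma_r(W) = \min_{\|v\|=1} \|Wv\| \leq K .
\]
By the conditioning of $W$ we mean the ratio $K/\sigma$.

\section{Robustness of the Recursive Algorithm under Separability}

The method under study is Algorithm~\ref{spa}. Ties may be broken in any way.

\begin{algorithm}[ht!]
\caption{Successive projection with selection function $f$ \cite{MC01,GV}} \label{spa}
\begin{algorithmic}[1]
\REQUIRE A matrix $M'$, an integer $r$, and a function $f$.
\ENSURE A list $J$ of column indices.
\STATE Set $R = M'$ and let $J$ be empty.
\WHILE{$R \neq 0$ and $|J| < r$}
\STATE Choose $i$ maximizing $f(R_{:i})$, append it to $J$, and set $u = R_{:i}$.
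\STATE $R \leftarrow \left( I - uu^T/\|u\|^2 \right) R$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The successive vectors $u$ are the Gram--Schmidt orthogonalization of the extracted columns of $M'$. Hence, at every stage, $R = PM'$, where $P$ is the orthogonal projector onto the orthogonal complement of the columns extracted so far.

\subsection{Assumptions on the Data and on the Selection Function} \label{secass}

Our two assumptions are those of \cite{GV}.

\begin{assumption} \label{asssep}
We have $M' = WH+N$, where $W \in \mathbb{R}^{m \times r}$ has rank $r \geq 2$ and $K(N) \leq \epsilon$. The matrix $H \in \mathbb{R}^{r \times n}_+$ has column sums at most one, and $e_1, \dots, e_r$ are among its columns.
\end{assumption}

\begin{assumption} \label{assf}
The function $f : \mathbb{R}^m \to \mathbb{R}_+$ satisfies $f(0)=0$, has an $L$-Lipschitz gradient, and is $\mu$-strongly convex with $\mu > 0$: for all $x,y$ and all $t \in [0,1]$,
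\begin{equation} \label{sc}
f(tx+(1-t)y) \leq t f(x) + (1-t) f(y) - \frac{\mu}{2} t(1-t) \|x-y\|^2 .
\end{equation}
\end{assumption}

Since the origin minimizes $f$, we have $\nabla f(0) = 0$, and therefore
\begin{equation} \label{quad}
\|\nabla f(x)\| \leq L \|x\|
\qquad \text{and} \qquad
\frac{\mu}{2} \|x\|^2 \leq f(x) \leq \frac{L}{2} \|x\|^2 .
\end{equation}
For the upper bound on $f$, integrate the gradient. For the lower bound, take $y=0$ in \eqref{sc}, use $f(tx) \geq 0$, divide by $t$ and let $t \to 0$. In particular, $\mu \leq L$.

\subsection{Analysis of One Step} \label{single}

The first lemma handles the selection. In its application, the $y_j$ will be the origin and the projected endmembers, and the indices $j > k$ will be those of the endmembers still to be found.

\begin{lemma}[Selection] \label{lemsel}
Let $f$ satisfy Assumption~\ref{assf}, let $y_0, \dots, y_r \in \mathbb{R}^m$, and let $F = \max_j f(y_j)$. Suppose that, for some $0 \leq k < r$ and $s > 0$,
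\[
f(y_j) \leq F - \frac{\mu s^2}{4} \ \text{ for all } j \leq k,
\qquad
\|y_i - y_j\| \geq s \ \text{ for all distinct } i,j > k.
\]
Then, for any weights $\lambda_0, \dots, \lambda_r \geq 0$ that sum to one,
\[
f\Big( \sum_j \lambda_j y_j \Big) \leq F - \frac{\mu s^2}{8} \Big( 1 - \max_{p > k} \lambda_p \Big).
\]
\end{lemma}
\begin{proof}
By \eqref{sc},
\[
f\Big( \frac{y_i+y_j}{2} \Big) \leq \frac{f(y_i)+f(y_j)}{2} - \frac{\mu}{8} \|y_i-y_j\|^2 .
\]
The right-hand side is always at most $F$. By hypothesis, it is at most $F - \mu s^2/8$ unless $i=j>k$. In \eqref{mid}, these exceptional pairs have total weight $\sum_{p>k} \lambda_p^2 \leq \max_{p>k} \lambda_p$. Jensen's inequality applied to \eqref{mid} gives the result.
\end{proof}

The second lemma handles the projection: the endmembers still to be found remain well conditioned, while the others become short.

\begin{lemma}[Projection] \label{lemproj}
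Let $W \in \mathbb{R}^{m \times r}$ have rank $r \geq 2$, let $0 \leq k < r$, and let $\delta, \epsilon, \tau \geq 0$ satisfy
\begin{equation} \label{small}
\delta + \frac{4\epsilon}{\sigma} \leq \tau \leq \frac{1}{4\sqrt{r-1}} .
\end{equation}
For $1 \leq j \leq k$, let $b_j = W(e_j + d_j) + z_j$ with $\|d_j\|_1 \leq \delta$ and $\|z_j\| \leq \epsilon$. Then the orthogonal projector $P$ onto $\{b_1, \dots, b_k\}^{\perp}$ satisfies
\begin{enumerate}
\item[(a)] $\|PWx\| \geq \frac{3}{4} \sigma \|x\|$ for every $x \in \mathbb{R}^r$ whose first $k$ entries are zero;
\item[(b)] $\|Pw_j\| \leq \tau K(PW)$ for $1 \leq j \leq k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) There is a vector $c \in \mathbb{R}^r$, supported on the first $k$ entries, such that
\[
PWx = Wx + \sum_{j \leq k} c_j b_j = W\Big( x + c + \sum_{j \leq k} c_j d_j \Big) + \sum_{j \leq k} c_j z_j .
\]
By the triangle inequality and \eqref{small},
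\[
\|PWx\| \geq \sigma \|x+c\| - (\sigma\delta + \epsilon) \|c\|_1
\geq \sigma \|x+c\| - \sigma \tau \sqrt{k} \, \|c\|
\geq \sigma \|x+c\| - \frac{\sigma}{4} \|c\| .
\]
As $x$ and $c$ have disjoint supports, $\|x+c\| \geq \max(\|x\|,\|c\|)$, and (a) follows.

(b) Since $Pb_j = 0$, we have $\|Pw_j\| = \|PWd_j + Pz_j\| \leq \delta K(PW) + \epsilon$. Taking $x = e_r$ in (a) gives $K(PW) \geq \frac34 \sigma$, so this is at most $\tau K(PW)$ by \eqref{small}.
\end{proof}

\subsection{Error Bound for the Whole Algorithm} \label{bound}

The main theorem follows by applying the two lemmas at each step.

\begin{theorem} \label{main}
Let $M'$ and $f$ satisfy Assumptions~\ref{asssep} and~\ref{assf}, with
\begin{equation} \label{noise}
\epsilon \leq \frac{\mu}{L} \, \frac{\sigma^2}{160 \, K \sqrt{\max(r-1, L/\mu)}} .
\end{equation}
Then Algorithm~\ref{spa} extracts $r$ indices, and there is a permutation $\pi$ of $\{1,\dots,r\}$ such that, for all $j$,
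\[
\|h_{J(j)} - e_{\pi(j)}\|_1 \leq \delta := 36 \, \frac{L}{\mu} \frac{K \epsilon}{\sigma^2}
\qquad \text{and} \qquad
\|m'_{J(j)} - w_{\pi(j)}\| \leq \epsilon \left( 1 + 36 \, \frac{K^2}{\sigma^2} \frac{L}{\mu} \right).
\]
\end{theorem}
\begin{proof}
The second bound follows from the first, since $\|m'_i - w_p\| \leq \epsilon + K \|h_i - e_p\|_1$. Let $\tau = \frac14 \max(r-1, L/\mu)^{-1/2}$. Using $\sigma \leq K$, $\mu \leq L$ and \eqref{noise}, we get
\[
\delta + \frac{4\epsilon}{\sigma} \leq 40 \, \frac{L}{\mu} \frac{K\epsilon}{\sigma^2} \leq \tau .
\]
Thus \eqref{small} holds, and in particular $\epsilon \leq \sigma/8 \leq K/8$.

We prove the first bound by induction. Suppose that $k$ indices have been extracted, where $0 \leq k < r$, and that, after renumbering the endmembers, $\|h_{J(j)} - e_j\|_1 \leq \delta$ for $1 \leq j \leq k$. Lemma~\ref{lemproj} applies to $b_j = m'_{J(j)}$, and the residual is $PM'$. Set $y_0 = 0$, $y_j = Pw_j$ for $j \geq 1$, $F = \max_j f(y_j)$ and $\rho = K(PW)$.

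By Lemma~\ref{lemproj}(a), $\rho \geq \frac34 \sigma > \epsilon$, so that $PM' \neq 0$ and the algorithm selects another index $i$. Moreover, any two of $y_{k+1}, \dots, y_r$ are at distance at least $\frac34 \sqrt{2} \, \sigma \geq \sigma$. For $j \leq k$, Lemma~\ref{lemproj}(b), Equation~\eqref{quad} and $L\tau^2 \leq \mu/16$ give
\[
F - f(y_j) \geq \frac{\mu}{2} \rho^2 - \frac{L}{2} \tau^2 \rho^2 \geq \frac{15}{32} \cdot \frac{9}{16} \, \mu \sigma^2 \geq \frac{\mu \sigma^2}{4} .
\]
Hence Lemma~\ref{lemsel} applies with $s = \sigma$. With the weights $\lambda_0 = 1 - \|h_i\|_1$ and $\lambda_j = h_i(j)$ for $j \geq 1$, it provides an index $p > k$ such that
\begin{equation} \label{upper}
f(PWh_i) \leq F - \frac{\mu \sigma^2}{8} \big( 1 - h_i(p) \big).
\end{equation}

For every column $l$, the points $Pm'_l$ and $PWh_l$ are at distance at most $\epsilon$ and have norm at most $\frac98 K$. By the gradient bound in \eqref{quad}, their values under $f$ differ by at most $\frac98 LK\epsilon$. Since $i$ maximizes $f(Pm'_l)$, and $y_1, \dots, y_r$ are among the points $PWh_l$, we obtain
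\begin{equation} \label{lower}
f(PWh_i) \geq F - \frac{9}{4} LK\epsilon .
\end{equation}
Together, \eqref{upper} and \eqref{lower} give $1 - h_i(p) \leq \delta/2$. The other entries of $h_i$ sum to at most $1-h_i(p)$, so $\|h_i - e_p\|_1 \leq \delta$. As $p > k$, this completes the induction.
\end{proof}

The theorem of Gillis and Vavasis is a special case.

\begin{corollary}[{\cite[Theorem 3]{GV}}] \label{cor}
Let $M'$ and $f$ satisfy Assumptions~\ref{asssep} and~\ref{assf}, with
\begin{equation} \label{gvnoise}
\epsilon < \sigma \, \min\left( \frac{1}{2\sqrt{r-1}}, \frac14 \sqrt{\frac{\mu}{L}} \right) \left( 1 + 80 \, \frac{K^2}{\sigma^2} \frac{L}{\mu} \right)^{-1} .
\end{equation}
Then Algorithm~\ref{spa} extracts $r$ indices and, for some permutation $\pi$ of $\{1,\dots,r\}$,
\[
\max_{1 \leq j \leq r} \|m'_{J(j)} - w_{\pi(j)}\| \leq \epsilon \left( 1 + 80 \, \frac{K^2}{\sigma^2} \frac{L}{\mu} \right).
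\]
\end{corollary}
\begin{proof}
The minimum in \eqref{gvnoise} is at most $\frac12 \max(r-1, L/\mu)^{-1/2}$. Hence the right-hand side of \eqref{gvnoise} is at most $\sigma/K \leq 1$ times that of \eqref{noise}, and Theorem~\ref{main} applies.
\end{proof}

\subsection{Comparison with the Proof of Gillis and Vavasis} \label{compa}

Among the analyses of Section~\ref{pwork}, only that of \cite{GV} covers Algorithm~\ref{spa} for general $f$. Table~\ref{comptable} shows what replaces each of its parts. None of its lemmas has been invoked above.

\begin{table}[ht!]
\centering
\caption{The two proofs. The last two rows are for $f(x) = \|x\|^2$.} \label{comptable}
\smallskip
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l||p{5.9cm}|p{5.2cm}|}
\hline
 & Gillis and Vavasis \cite{GV} & This paper \\
\hline \hline
Selection & Five types of vertices of a truncated simplex, then a proof by contradiction (Lemma 2, Theorem 2) & Jensen's inequality over midpoints (Lemma~\ref{lemsel}) \\ \hline
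Projection & Singular value decomposition, interlacing, Weyl's inequality (Lemmas 4--7) & Triangle inequality (Lemma~\ref{lemproj}) \\ \hline
Induction & Four inequalities on the residual & One inequality on the abundances \\ \hline
Noise & $\epsilon \leq \mathcal{O}\big( \sigma^3/(K^2\sqrt{r}) \big)$ & $\epsilon \leq \mathcal{O}\big( \sigma^2/(K\sqrt{r}) \big)$ \\ \hline
Error & $\epsilon \, (1 + 80 K^2/\sigma^2)$ & $\epsilon \, (1 + 36 K^2/\sigma^2)$ \\
\hline
\end{tabular}
\end{table}

\begin{remark}[Limits on the noise] \label{rem}
Under \eqref{noise}, the algorithm extracts $r$ columns, each with an abundance of at least $1 - \delta \geq 3/4$. Already for $f(x) = \|x\|^2$, this property can fail at each of the noise levels $\sigma^2/(2K)$ and $\sigma/\sqrt{r}$.
\begin{itemize}
\item Let $w_1 = (a,t)^T$ and $w_2 = (a,-t)^T$ with $0 < t \leq a$, so that $\sigma^2 = 2t^2$ and $K^2 = a^2+t^2$. Take as data $w_1$, $w_2$ and the perturbed midpoint $(a+\epsilon,0)^T$, with $\epsilon = \sigma^2/(2K)$. Since $\epsilon > t^2/(K+a) = K-a$, the midpoint is extracted first.
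\item Let $W = H = I_r$, and let every entry of $N$ equal $-1/r$, so that $\epsilon = \sigma/\sqrt{r}$. Then $M'$ has rank $r-1$, and the algorithm stops after $r-1$ steps.
\end{itemize}
\end{remark}

\section{Conclusion and Further Work}

We have derived the robustness of successive projection from two elementary facts. First, a convex combination of separated points can nearly maximize a strongly convex function only if almost all of its weight lies on one point. Second, projecting out nearly pure columns shrinks their endmembers and keeps the others separated. We leave two questions open.
\begin{itemize}
\item For $f(x) = \|x\|^2$, Theorem~\ref{main} allows noise of order $\sigma^2/(K\sqrt{r})$, whereas the obstructions of Remark~\ref{rem} appear at order $\min(\sigma^2/K, \sigma/\sqrt{r})$. What is the true threshold when both $r$ and $K/\sigma$ are large?
\item Can the induction on the abundances be adapted to nonnegative projections \cite{G14}, for which $W$ need not have full column rank?
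\end{itemize}

\end{document}
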